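# The Sharp Price of Monotonicity in Interaction-Aware Interval Analysis of Neural Network Feedback Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interaction-aware interval analysis asks a verifier for one affine lower bound and one affine upper bound of a neural controller on the current box. The resulting embedding system is monotone for all linear plants exactly when these bounds tighten as the box shrinks. We determine the cost of this requirement for verifiers that see only the network and the box. Measure a verifier by the largest gap between its bounds at the center of a box of radius at most $s$. Every Lipschitz network with $n$ inputs has a monotone verifier within a factor $O(\sqrt n)$ of the best verifier, for all $s$ at once. An explicit network with $n$ hidden neurons forces a factor $\Omega(\sqrt n)$. Preserving a global convergence rate $\alpha\in(1,2]$ costs a worst-case factor of order $n^{(\alpha-1)/2}$. For $C^2$ functions we find the exact optimal mean gap on small boxes. It shows that no monotone verifier asymptotically improves the mean gap of the Jacobian-based cornered bounds, taken with exact Jacobian ranges, by more than a factor of two. Finally, on a family of linear plants indexed by the set point, a non-monotone verifier certifies a radius of attraction independent of $n$, while the best radius that one monotone verifier certifies for all set points is $\Theta(n^{-1/2})$. The lower bounds allow unlimited computation, and the $O(\sqrt n)$ and rate-preserving constructions are existence results.

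## I. Introduction

*Problem Description and Motivations.* Jafarpour, Harapanahalli, and Coogan [1] enclose the reachable sets of a neural feedback loop in a moving box. The faces of the box obey a differential equation, called the embedding system. Their interaction-based method obtains affine bounds of the controller from a verifier such as CROWN [2], and adds their slopes to those of the plant before bounding the sum. The verifier needs no knowledge of the plant, so one verifier can be exchanged for another.

Any valid affine bounds give a sound enclosure. Several further conclusions rely on the embedding system being *monotone*. Monotonicity is what guarantees that a smaller initial box gives a smaller enclosure. It underlies the comparison of the interaction-based and interconnection-based methods in [1, Theorem 4], and the nested invariant sets of [3, Theorem 1]. With CROWN it can fail. One may hope that a better verifier would be both accurate and monotone, and we determine how far this is possible.

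*Literature Review.* Inclusion monotonicity is a basic notion of interval analysis [4]. It has been established for particular constructions, including the mean value form [5] and generalized McCormick relaxations [6]. Second-order bounds have been built from interval Hessians [7] and, for neural networks, from spectral bounds on the Hessian [8].

Known limitations concern the order of convergence of range enclosures [9], relaxations that treat neurons separately [10], and discontinuities of specific verifiers [11]. The closest quantitative result is due to Boland et al. [12]: for bilinear functions, the worst ratio between the gaps of the McCormick relaxation and the convex hull has order $\sqrt n$. That result concerns one relaxation and one class of functions. We are not aware of an earlier lower bound for all monotone affine verifiers, or of a matching construction for all Lipschitz functions.

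Our construction borrows two devices. The squared-cosine kernel comes from high-dimensional rounding [13]. Smoothing threshold functions and then applying a nonlinearity is akin to median smoothing [14] and to the nonlinear cut smoothing used for the metric cotype of $L_1$ in [15].

*Contributions.* Throughout, a verifier returns a single pair of affine bounds and depends only on the network and the box.

First, we show that monotonicity of the verifier is equivalent to monotonicity of the embedding system for all linear plants (Proposition 1). A three-state example shows that the comparison in [1, Theorem 4(ii)] needs a hypothesis on the verifier.

Second, we identify the optimal monotone verifier of a $C^2$ function, in the sense of the mean gap on small boxes (Theorem 1). In this sense, the cornered bounds of [1] with exact Jacobian ranges are within a factor of two of it (Corollary 1).

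Our main result is that the worst-case price of monotonicity is $\Theta(\sqrt n)$ when accuracy is measured uniformly over boxes of a given size. For a global convergence rate $\alpha\in(1,2]$, it is of order $n^{(\alpha-1)/2}$ (Theorems 2 and 3). The first upper bound covers all Lipschitz networks, with a constant independent of width, depth, and weights.

Finally, we exhibit the same factor $\sqrt n$ in the radius of attraction that can be certified uniformly over a family of linear plants (Theorem 4).

## II. Mathematical Preliminary and Notations

For $c\in\mathbb R^n$ and $r\in\mathbb R^n_{\ge0}$, let $X(c,r)=[c-r,c+r]$. The *size* of this box is $|X|=\|r\|_\infty$. The cube of radius $s$ is $Q(c,s)=X(c,s\mathbf 1)$. The absolute value of a matrix is taken entrywise, and $[a]^+=\max(a,0)$, $[a]^-=\min(a,0)$. The letter $C$ denotes absolute constants.

Given a continuous $N:\mathbb R^n\to\mathbb R$ and a slope $g\in\mathbb R^n$, set
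$$\operatorname{osc}(g,X)=\max_{x\in X}\,(N(x)-g\cdot x)-\min_{x\in X}\,(N(x)-g\cdot x).$$
The function $(g-g')\cdot x$ varies by exactly $2s\|g-g'\|_1$ on a cube $Q$ of radius $s$. Hence
$$|\operatorname{osc}(g,Q)-\operatorname{osc}(g',Q)|\le 2s\|g-g'\|_1\le \operatorname{osc}(g,Q)+\operatorname{osc}(g',Q).\tag{1}$$

An embedding system assigns velocities $\underline E_i(\Xi)$ and $\overline E_i(\Xi)$ to the lower and upper $i$th faces $\Xi_i^-$ and $\Xi_i^+$ of a box $\Xi$. It is *monotone* if, for all $\Xi'\subseteq\Xi$, we have $\overline E_i(\Xi')\le\overline E_i(\Xi)$ whenever the upper $i$th endpoints agree, and $\underline E_i(\Xi')\ge\underline E_i(\Xi)$ whenever the lower ones agree. Solutions are understood to be absolutely continuous.

We use the Hoeffding decomposition [16]. For a probability measure $\nu$, the space $L^2(\nu^{\otimes n})$ is the orthogonal sum of spaces $H_I$, $I\subseteq\{1,\dots,n\}$. Here $H_I$ consists of the functions that depend only on the coordinates in $I$ and have mean zero in each of them.

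## III. Problem Statement

We treat a scalar output $N:\mathbb R^n\to\mathbb R$. Several outputs are bounded one at a time. The networks of [1] have activations with slopes in $[0,1]$, so they are globally Lipschitz.

**Definition 1** (Verifier). A *verifier* $V$ for a continuous function $N$ assigns to each box $X$ two affine functions with $\underline N_X\le N\le\overline N_X$ on $X$. Their coefficients are Borel functions of $X$.

(i) $V$ is *monotone* if $Y\subseteq X$ implies $\underline N_X\le\underline N_Y$ and $\overline N_Y\le\overline N_X$ on $Y$.

(ii) The *gap* of $V$ on $X=X(c,r)$ is $\gamma_V(c,r)=\overline N_X(c)-\underline N_X(c)$.

(iii) The *uniform gap* is $\Gamma_V(s)=\sup\{\gamma_V(c,r): c\in\mathbb R^n,\ \|r\|_\infty\le s\}$.

The difference $\overline N_X-\underline N_X$ is affine and nonnegative on $X$. Its mean over $X$ is therefore the gap, and its maximum is at most twice the gap.

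Consider a linear plant $\dot\xi=A\xi+Bu+d$ with state $\xi=(x,z)$, whose controller $u=N(x)$ reads the first $n$ coordinates. On a box $\Xi=X\times Z$, the interaction-based embedding system of [1, Corollary 1 and Theorem 4] is
$$\begin{aligned}\overline E_i(\Xi)&=\max_{\xi\in\Xi_i^+}\big\{(A\xi+d)_i+[B_i]^+\overline N_X(x)+[B_i]^-\underline N_X(x)\big\},\\ \underline E_i(\Xi)&=\min_{\xi\in\Xi_i^-}\big\{(A\xi+d)_i+[B_i]^+\underline N_X(x)+[B_i]^-\overline N_X(x)\big\}.\end{aligned}\tag{2}$$
The interconnection-based system optimizes the plant term and the controller term separately.

**Proposition 1** (Monotone embedding systems).

(i) The system (2) is monotone for every linear plant if and only if $V$ is monotone.

(ii) Suppose that $V$ is monotone and (2) is locally Lipschitz. Then, from a common initial box, the interaction-based solution $\Xi^{\rm act}(t)$ stays inside every interconnection-based solution $\Xi^{\rm con}(t)$.

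*Proof.* Regarding (i), let $V$ be monotone. Passing to a smaller box with the same upper $i$th endpoint shrinks the face in (2) and lowers the maximized function. Lower faces are symmetric.

Conversely, suppose that $\overline N_Y>\overline N_X$ at a point of $Y\subseteq X$. With this $X$ fixed, take the plant $\dot x=0$, $\dot z=u-\overline N_X(x)$. The upper $z$-velocity is zero at $X\times\{0\}$ and positive at $Y\times\{0\}$. A violation by the lower bounds is treated in the same way.

Regarding (ii), let $\delta(t)\ge0$ be the least amount by which all faces of $\Xi^{\rm con}(t)$ must move outward to contain $\Xi^{\rm act}(t)$. Call the enlarged box $\Xi^\delta$. At an upper face that attains $\delta$,
$$\overline E_i(\Xi^{\rm act})-\overline E_i^{\rm con}(\Xi^{\rm con})\le\overline E_i(\Xi^{\delta})-\overline E_i(\Xi^{\rm con})\le L\delta,$$
where $L$ is a local Lipschitz constant. Lower faces are symmetric. Thus $\dot\delta\le L\delta$ almost everywhere, and $\delta\equiv0$. ∎

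**Example 1** (The comparison fails for CROWN). On an interval $[l,h]$ with $l<0<h$, CROWN bounds ReLU above by its chord. The lower bound is the identity if $h>-l$ and zero if $h<-l$. Consider
$$\dot x_1=0,\qquad \dot x_2=x_1-x_2-u_1,\qquad \dot x_3=u_2,$$
with $u_1=\mathrm{ReLU}(x_1)$, $u_2=\mathrm{ReLU}(x_2+\frac34)$, and initial box $[-2,1]^2\times\{0\}$. The first pair of bounds is $0\le u_1\le(x_1+2)/3$ at all times.

The interaction-based interval for $x_2$ remains $[-2,1]$. The second neuron sees $[-\frac54,\frac74]$, so $\underline x_3^{\rm act}(t)=-\frac54t$.

The interconnection-based interval for $x_2$ is $[-3+e^{-t},1]$. The lower bound of the second neuron therefore switches to zero at $t=\ln2$. From then on, $\underline x_3^{\rm con}=\frac12-\frac94\ln2>-1.06$.

Hence $\Xi^{\rm act}(t)\not\subseteq\Xi^{\rm con}(t)$ for all $t\ge1$. The inclusion stated in [1, Theorem 4(ii)] thus requires an assumption on the verifier. The soundness statement [1, Theorem 4(i)] is unaffected.

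**Price-of-Monotonicity Problem.** By what factor must the uniform gap of a monotone verifier exceed that of an arbitrary verifier, in the worst case over networks with $n$ inputs?

## IV. Lower Bounds for Monotone Verifiers

### A. The Cost of Changing Slopes

An accurate verifier must change its slopes as the box moves. A monotone verifier has to widen its gap to pay for each change, and it pays separately for each face that moves. The next result quantifies this.

**Proposition 2** (Mean gap inequality). Let $N$ be $C^2$, let $r\in\mathbb R^n_{>0}$, and let $\varphi$ be a probability density. Assume that $\|\nabla^2N\|_2\le L$ on $X(c,r)$ whenever $\varphi(c)>0$. Let $\psi_{ik}$ be $C^1$ functions such that, for all indices,
$$|\psi_{ik}|\le\varphi,\qquad\Big|\sum_i r_i\,\partial_i\psi_{ik}\Big|\le\kappa\varphi.$$
Put $\mathcal I=\sum_{i,k}r_ir_k\int\psi_{ik}\,\partial_i\partial_kN$. Then every monotone verifier satisfies
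$$(1+\kappa)\int\gamma_V(c,r)\varphi(c)\,dc\ \ge\ \mathcal I-\tfrac13\kappa L\|r\|_2^2.\tag{3}$$

*Proof.* Write $G=\int\gamma_V(c,r)\varphi(c)\,dc$, which we may assume finite.

We first smooth the verifier. If $X\subseteq X'$, the bounds for $X$ lie between those for $X'$ on $X$. Their coefficients are therefore locally bounded on boxes with nonempty interior. Fix $\tau\in(0,1)$. Move the $2n$ faces of a box outward by independent random amounts, having a smooth density supported in $(0,(1-\tau)\min_ir_i)$, and average the bounds that $V$ returns. On boxes with nonempty interior, this gives valid monotone bounds with smooth coefficients. Their gap $\gamma$ satisfies $\gamma(c,tr)\le\gamma_V(c,r)$ for $0<t\le\tau$. We work with these bounds, and let $m$ be the average of their two slopes.

For a positive radius vector $a$, write the upper bound on $X(c,a)$ as $\overline N(x)=v(c,a)+g(c,a)\cdot(x-c)$. Moving either $i$th face outward gives
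$$(\partial_{a_i}\pm\partial_{c_i})\overline N(x)\ge0\qquad\text{for } x\in X(c,a).$$
For $h\in[-a,a]$, add the inequality with the plus sign at $x=c-h$ to the one with the minus sign at $x=c+h$. This yields $\partial_{a_i}v\ge\partial_{c_i}g\cdot h$. Maximize over $h$, repeat the argument for $-\underline N$, and add the results:
$$\partial_{a_i}\gamma(c,a)\ge2\sum_k a_k\,|\partial_{c_i}m_k(c,a)|.\tag{4}$$
Integrating along $a=tr$ gives
$$G\ge\int_0^\tau 2t\int\varphi(c)\sum_{i,k}r_ir_k|\partial_{c_i}m_k(c,tr)|\,dc\,dt.\tag{5}$$

Next we compare $m$ with $\nabla N$. The function $N$ differs from the average of the two bounds by at most half their difference. For $h\in[-tr,tr]$, it follows that
$$N(c+h)-N(c-h)-2m\cdot h\le\gamma(c,tr).$$
Put $e_k=m_k(c,tr)-\partial_kN(c)$. Taylor's theorem and maximization over $h$ give
$$2t\sum_kr_k|e_k|\le\gamma_V(c,r)+Lt^2\|r\|_2^2.\tag{6}$$

For almost every $t$, consider the $C^1$ vector field with components $\sum_kr_ir_k\psi_{ik}e_k$. By (5) and (6), both the field and its divergence are integrable, so the divergence has integral zero. The inner integral in (5) is therefore at least
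$$\sum_{i,k}r_ir_k\int\psi_{ik}\,\partial_{c_i}m_k=\mathcal I-\sum_kr_k\int e_k\sum_ir_i\partial_i\psi_{ik}\ \ge\ \mathcal I-\frac{\kappa}{2t}\big(G+Lt^2\|r\|_2^2\big).$$
Substitute this into (5) and let $\tau\to1$. ∎

### B. The Exact Limit on Small Boxes

Let $T_c(x)=N(c)+\nabla N(c)\cdot(x-c)$ be the tangent plane at $c$.

**Theorem 1** (Optimality of the interval Hessian). Let $N$ be $C^2$, let $r\in\mathbb R^n_{>0}$, and let $\Omega$ be a nonempty bounded open set.

(i) Every monotone verifier satisfies
$$\liminf_{\varepsilon\to0}\ \varepsilon^{-2}\int_\Omega\gamma_V(c,\varepsilon r)\,dc\ \ge\ \int_\Omega r^\top|\nabla^2N(c)|\,r\,dc.$$

(ii) Let $M_{ik}(X)=\max_X|\partial_i\partial_kN|$. The bounds $T_c\pm\frac12a^\top M(X)a$ on $X=X(c,a)$ form a monotone verifier that attains equality in (i).

*Proof.* Regarding (i), apply Proposition 2 with radius $\varepsilon r$, the uniform density $\varphi$ on $\Omega$, and fixed functions $\psi_{ik}\in C_c^1(\Omega)$ with $|\psi_{ik}|\le\varphi$. Then $\kappa=O(\varepsilon)$, and the last term of (3) is $O(\varepsilon^3)$. Divide by $\varepsilon^2$ and let $\varepsilon\to0$. Then let $\psi_{ik}$ tend to $\varphi\operatorname{sign}(\partial_i\partial_kN)$ in $L^1$.

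Regarding (ii), let $Y=X(c_0,a_0)\subseteq X=X(c_1,a_1)$. Interpolate centers and radii linearly, so that $|\dot c_t|\le\dot a_t$ entrywise. For $x\in Y$,
$$\Big|\frac{d}{dt}T_{c_t}(x)\Big|=\big|\dot c_t^\top\nabla^2N(c_t)(x-c_t)\big|\le\dot a_t^\top M(X)a_t.$$
Integrating and using $M(Y)\le M(X)$ gives
$$|T_{c_1}(x)-T_{c_0}(x)|\le\tfrac12a_1^\top M(X)a_1-\tfrac12a_0^\top M(Y)a_0.$$
This is monotonicity, and the case $Y=\{x\}$ shows that the bounds are valid. Equality in (i) follows from uniform continuity of the Hessian on compact sets. ∎

The cornered inclusion function of [1, Proposition 1] comes from the affine bounds
$$N(\underline x)+\underline J(x-\underline x)\le N(x)\le N(\underline x)+\overline J(x-\underline x).$$
Here $\underline x$ is the lower corner of the box, and $[\underline J_i,\overline J_i]$ encloses $\partial_iN$ on the box. The mixed version [1, Proposition 2] freezes the coordinates after the $i$th at that corner when it encloses $\partial_iN$.

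**Corollary 1** (Cornered bounds). Take these enclosures to be exact ranges. In the limit of Theorem 1, no monotone verifier improves the mean gap of either cornered bound by more than a factor of two. If $\partial_i^2N=0$ on $\Omega$ for all $i$, none improves on the mixed bound at all.

*Proof.* Put $H=\nabla^2N(c)$. On $X(c,\varepsilon r)$, the gap is $\varepsilon\sum_i(\overline J_i-\underline J_i)r_i$. Uniformly on $\Omega$,
$$\overline J_i-\underline J_i=2\varepsilon\sum_k|H_{ik}|r_k+o(\varepsilon),$$
where the sum is restricted to $k\le i$ in the mixed case. The coefficients of $\varepsilon^2$ in the two gaps are thus $2r^\top|H|r$ and $r^\top|H|r+\sum_i|H_{ii}|r_i^2$. Apply Theorem 1. ∎

### C. A Network with a Large Price

Let $S$ be the discrete Hartley matrix,
$$S_{ik}=n^{-1/2}\big(\cos(2\pi ik/n)+\sin(2\pi ik/n)\big),\qquad 1\le i,k\le n.$$
It is symmetric and orthogonal, and $|S_{ik}|\le\sqrt{2/n}$. Write $S=\sum_j\lambda_jv_jv_j^\top$ with orthonormal $v_j$ and $\lambda_j=\pm1$. Using the softplus activation $\sigma(t)=\ln(1+e^t)$, define
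$$N_n(x)=\sum_{j=1}^n\lambda_j\,\sigma(v_j\cdot x).\tag{7}$$
This network belongs to the class of [1]. Since $0\le\sigma'\le1$ and $0\le\sigma''\le\frac14$, we have $\|\nabla N_n\|_2\le\sqrt n$ and $\|\nabla^2N_n\|_2\le\frac14$.

Two verifiers are immediate. The *constant verifier* returns $\min_XN_n$ and $\max_XN_n$. It is monotone and has $\Gamma(s)\le2ns$. The *tangent verifier* returns $T_c\pm\frac18\|r\|_2^2$. It needs only the value and gradient at the center, and has $\Gamma(s)=ns^2/4$.

**Theorem 2** (Lower bound). Every monotone verifier $V$ for $N_n$ satisfies the following.

(i) $\displaystyle\liminf_{s\to0}\frac{\Gamma_V(s)}{ns^2/4}\ge\sqrt{n/2}$.

(ii) For a standard Gaussian center $c$ and $0<s<1$,
$$\mathbb E\,\gamma_V(c,s\mathbf 1)\ \ge\ \frac{(1-s)\,n^{3/2}s^2}{12\,(1+\sqrt n\,s)}.\tag{8}$$
In particular, $\mathbb E\,\gamma_V(c,s\mathbf 1)\ge ns/48$ whenever $n^{-1/2}\le s\le\frac12$.

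*Proof.* Regarding (i), we have $\nabla^2N_n(0)=S/4$ and
$$\sum_{i,k}|S_{ik}|\ge\sqrt{n/2}\,\sum_{i,k}S_{ik}^2=n\sqrt{n/2}.$$
Apply Theorem 1 to arbitrarily small balls around the origin.

Regarding (ii), let $\varphi$ be the standard Gaussian density. Put $y=Sc$ and
$$\psi_{ik}(c)=\sqrt{n/2}\;S_{ik}\,e^{-y_k^2/2}\varphi(c).$$
Then $|\psi_{ik}|\le\varphi$. Since $\sum_iS_{ik}\partial_{c_i}=\partial_{y_k}$ and $\varphi(c)=\varphi(y)$,
$$\Big|s\sum_i\partial_i\psi_{ik}\Big|=s\sqrt{n/2}\cdot2|y_k|e^{-y_k^2/2}\varphi\le\sqrt n\,s\,\varphi.$$
We may therefore take $\kappa=\sqrt n\,s$ and $L=\frac14$ in Proposition 2.

The identity $S\nabla^2N_n(c)=\sum_j\sigma''(v_j\cdot c)v_jv_j^\top$ gives
$$\mathcal I=s^2\sqrt{n/2}\,\sum_{j,k}(v_j)_k^2\;\mathbb E\big[e^{-y_k^2/2}\sigma''(v_j\cdot c)\big].$$
Now $\sigma''(t)=1/(4\cosh^2(t/2))\ge\frac14e^{-t^2/4}$, and both $y_k$ and $v_j\cdot c$ are standard Gaussian. By Jensen's inequality, each expectation is at least $\frac14e^{-3/4}$. Since $e^{-3/4}/(4\sqrt2)>\frac1{12}$, we get $\mathcal I\ge n^{3/2}s^2/12$. The term subtracted in (3) equals $n^{3/2}s^3/12$, which proves (8). ∎

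**Remark 1.**

(i) *(Loss of the interaction):* For $n^{-1/2}\le s\le\frac12$, the mean gap of every monotone verifier is at least $1/96$ of that of the constant verifier, which carries no slope information. At $s=n^{-1/2}$, the tangent verifier has gap $\frac14$, while every monotone verifier has mean gap at least $\sqrt n/48$.

(ii) *(ReLU networks):* Interpolate $\sigma$ linearly on $[-\ln n,\ln n]$ with mesh at most $n^{-1/2}$, and extend with slopes $0$ and $1$. The error is at most $1/n$. This gives a network with one hidden layer of $O(n^{3/2}\log n)$ ReLUs that is uniformly within $1$ of $N_n$. Widening both bounds by $1$ transfers verifiers in either direction and preserves monotonicity. For $n\ge4$ and $s=n^{-1/2}$, this ReLU network admits gap $\frac94$, while every monotone verifier has mean gap at least $\sqrt n/48-2$.

## V. Designing Monotone Verifiers of Optimal Order

We now show that no Lipschitz network is worse than (7), up to a constant. Inequality (4) suggests what is needed: an accurate field of slopes whose derivatives have a small entrywise sum.

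### A. Smoothing a Field of Slopes

Let $q(t)=\cos^2(\pi t/2)$ on $[-1,1]$ and $q(t)=0$ elsewhere. Let $\zeta\in\mathbb R^n$ have independent coordinates with density $q$.

**Lemma 1** (Smoothing a bounded function). Let $\chi:\mathbb R^n\to[0,1]$ be Borel, $p(y)=\mathbb E\chi(y+\zeta)$, and $s=1/(100\sqrt n)$. Then $p$ is $C^1$ and, for every $c$,
$$s\sum_i\ \sup_{y\in Q(c,s)}|\partial_ip(y)|\le\tfrac18.$$

*Proof.* The density $q$ is $C^1$ with compact support, so $p$ is $C^1$. We may take $c=0$. On $[-2,2]$, define the probability density $\nu=(1-s^2)q+s^2/4$. Since $\sqrt q$ is $\frac\pi2$-Lipschitz, for $|a|\le s$ we have
$$q(t-a)\le2q(t)+\pi^2s^2/2\le20\,\nu(t).$$

Put $f_a=q(\cdot-a)/\nu-1$ and $\dot f_a=\partial_af_a$. Both have mean zero under $\nu$. Using $(q')^2\le\pi^2q$, their norms in $L^2(\nu)$ satisfy
$$\|\dot f_a\|^2\le40\pi^2\le20^2,\qquad\|f_0\|^2\le\frac1{1-s^2}-1\le4s^2.$$
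Hence $\|f_a\|\le22s$ for $|a|\le s$.

For $y\in Q(0,s)$, we have $p(y)=\langle\chi,\prod_k(1+f_{y_k}(x_k))\rangle$ in $L^2(\nu^{\otimes n})$. Therefore
$$\partial_ip(y)=\sum_{I\ni i}\Big\langle\chi,\ \dot f_{y_i}(x_i)\prod_{k\in I\setminus\{i\}}f_{y_k}(x_k)\Big\rangle.$$
The product indexed by $I$ lies in $H_I$. Writing $\chi_I$ for the projection of $\chi$ onto $H_I$, we obtain
$$s|\partial_ip(y)|\le\sum_{I\ni i}(22s)^{|I|}\|\chi_I\|.$$
The right-hand side does not depend on $y$. Moreover, $\sum_{I\ne\emptyset}\|\chi_I\|^2=\operatorname{Var}\chi\le\frac14$. Sum over $i$ and apply the Cauchy–Schwarz inequality. With $\mu=n(22s)^2=0.0484$, the result is at most
$$\frac12\Big(\sum_{d\ge1}\frac{d^2\mu^d}{d!}\Big)^{1/2}=\frac12\big((\mu+\mu^2)e^\mu\big)^{1/2}<\frac18.\qquad∎$$

Applying Lemma 1 separately to the $n$ components of a slope could lose a factor $n$. We avoid this by smoothing thresholds and discarding those that are far from a local median.

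**Lemma 2** (Smoothing slopes). Let $s>0$ and $R=100\sqrt n\,s$. Let $b:\mathbb R^n\to\mathbb R^n$ be Borel, with $\|b(x)-b(y)\|_1\le D$ whenever $\|x-y\|_\infty\le R$. There is a $C^1$ map $g:\mathbb R^n\to\mathbb R^n$ such that, for every $c$,
$$\|g(c)-b(c)\|_1\le4D,\qquad s\sum_i\sup_{Q(c,s)}\|\partial_ig\|_1\le4D.$$

*Proof.* Choose a smooth $\theta:[0,1]\to[0,1]$ with $0\le\theta'\le4$, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac34,1]$. Define
$$p_{k,t}(y)=\mathbb P\big(b_k(y+R\zeta)>t\big),\qquad g_k(y)=\int_{\mathbb R}\big(\theta(p_{k,t}(y))-1_{\{t<0\}}\big)\,dt.$$
The map $b$ is locally bounded. For $y$ in a bounded set, the integrand therefore vanishes for large $|t|$. Thus $g$ is $C^1$, and we may differentiate under the integral. For every $c$,
$$\sum_k\int\big|p_{k,t}(c)-1_{\{b_k(c)>t\}}\big|\,dt=\mathbb E\|b(c+R\zeta)-b(c)\|_1\le D.\tag{9}$$
We have $b_k(c)=\int(1_{\{b_k(c)>t\}}-1_{\{t<0\}})\,dt$. Since $\theta$ fixes $0$ and $1$ and is $4$-Lipschitz, (9) gives the first claim.

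Let $\Lambda$ be the set of pairs $(k,t)$ with $\frac18\le p_{k,t}(c)\le\frac78$. By (9), its total length is at most $8D$. After rescaling by $R$, Lemma 1 gives
$$s\sum_i\sup_{Q(c,s)}|\partial_ip_{k,t}|\le\tfrac18.$$
In particular, $p_{k,t}$ stays within $\frac18$ of $p_{k,t}(c)$ on $Q(c,s)$. For $(k,t)\notin\Lambda$, the function $\theta\circ p_{k,t}$ is thus constant on this cube. The remaining pairs contribute at most $8D\cdot4\cdot\frac18=4D$. ∎

### B. Verifiers at One Scale

The *error* of a verifier on $X$ is the maximum over $X$ of $\overline N_X-N$ and $N-\underline N_X$. The gap is at most twice the error.

**Proposition 3** (One scale). Let $s$, $b$, and $D$ be as in Lemma 2, and suppose that $\operatorname{osc}(b(c),Q(c,s))\le w$ for all $c$. On boxes of size at most $s$, there is a monotone verifier with continuous coefficients and error at most $w+16sD$.

*Proof.* Take $g$ from Lemma 2. For $X=X(c,r)$, set $P(X)=2s\sum_ir_i\sup_X\|\partial_ig\|_1$ and
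$$\overline N_X(x)=\max_{y\in X}\{N(y)+g(c)\cdot(x-y)\}+P(X).$$
Define $\underline N_X$ with a minimum and $-P(X)$. These are valid affine bounds with continuous coefficients. We have $P(X)\le8sD$, and (1) gives $\operatorname{osc}(g(c),X)\le w+8sD$. This proves the error bound.

Let $Y=X(c',r')\subseteq X$. Since $|c_i-c_i'|\le r_i-r_i'$,
$$2s\|g(c)-g(c')\|_1\le2s\sum_i(r_i-r'_i)\sup_X\|\partial_ig\|_1\le P(X)-P(Y).$$
For $x,y\in Y$ we have $\|x-y\|_\infty\le2s$, and so
$$N(y)+g(c')\cdot(x-y)+P(Y)\le N(y)+g(c)\cdot(x-y)+P(X)\le\overline N_X(x).$$
Maximizing over $y\in Y$ gives $\overline N_Y\le\overline N_X$ on $Y$. The lower bounds are symmetric. ∎

### C. Verifiers at All Scales

**Theorem 3** (Price of monotonicity). Let $N:\mathbb R^n\to\mathbb R$ be Lipschitz.

(i) There is a monotone verifier $V$ such that, for every verifier $W$ and every $s>0$,
$$\Gamma_V(s)\le C\sqrt n\;\Gamma_W(s).$$

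(ii) Let $\alpha\in(1,2]$. If some verifier $W$ has $\Gamma_W(s)\le\beta s^\alpha$ for all $s>0$, then some monotone verifier $V$ has
$$\Gamma_V(s)\le\frac{C}{\alpha-1}\,n^{(\alpha-1)/2}\beta s^\alpha\qquad\text{for all }s>0.$$

(iii) The dependence on $n$ is optimal in both statements. For $n\ge4$ and $N=N_n$, the factor in (i) cannot be below $\sqrt n/12$. For the same network and $\beta=2n$, the hypothesis of (ii) holds, and the factor multiplying $\beta s^\alpha$ cannot be below $n^{(\alpha-1)/2}/96$.

In (i) and (ii), the coefficients of $V$ can be taken continuous on boxes of positive size.

*Proof.* Affine $N$ is trivial, so assume otherwise. Let $\ell$ be the Lipschitz constant of $N$ for $\|\cdot\|_\infty$, and put
$$\omega(s)=\sup_c\min_g\operatorname{osc}(g,Q(c,s)).$$
Taking for $g$ the lower slope returned by $W$ shows that $\omega\le2\Gamma_W$.

By (1) with $g'=0$, optimal slopes have $\|g\|_1\le2\ell$. For such slopes, $\operatorname{osc}(g,Q(c,s))$ is $6\ell$-Lipschitz in $c$ and in $s$. Hence $\omega$ is continuous and nondecreasing, with $\omega(0)=0$. It is positive for $s>0$ because $N$ is not affine.

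Choosing optimal slopes on a fine grid gives a piecewise constant map $b_s$ with $\operatorname{osc}(b_s(c),Q(c,s))\le2\omega(s)$ for all $c$. If $\|c-c'\|_\infty\le s$, the cubes $Q(c,s)$ and $Q(c',s)$ share a cube of radius $s/2$. Then (1) gives
$$\|b_s(c)-b_s(c')\|_1\le4\omega(s)/s.\tag{10}$$

*Joining scales.* Let $s_j$, $j\in\mathbb Z$, increase from $0$ to $\infty$. Suppose that $V_j$ is a continuous monotone verifier on boxes of size at most $s_j$, with error at most $K_j$, and that $\sum_{i\le j}K_i<\infty$. Add $\sum_{i<j}K_i$ to its upper bound and call the result $U^j_X$. On $X$,
$$N+\sum_{i<j}K_i\le U_X^j\le N+\sum_{i\le j}K_i.$$
Consequently $U_Y^{j'}\le U_X^j$ on $Y$ whenever $Y\subseteq X$, $j'\le j$, and both are defined. For $|X|=(1-\tau)s_{j-1}+\tau s_j$ with $0<\tau\le1$, set
$$\overline N_X=(1-\tau)U_X^j+\tau U_X^{j+1}.$$
Treat lower bounds symmetrically, and return the exact value on single points. The preceding comparison shows that this verifier is monotone. It is continuous on boxes of positive size. For $s_{j-1}<|X|\le s_j$, its error is at most $\sum_{i\le j+1}K_i$. The sequence may also end with $s_J=\infty$, in which case we use $U^J_X$ for all $|X|>s_{J-1}$.

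Regarding (i), apply (10) along $\lceil100\sqrt n\rceil$ steps. The map $b_s$ then satisfies the hypothesis of Lemma 2 with $D=404\sqrt n\,\omega(s)/s$. Proposition 3 gives error at most $6500\sqrt n\,\omega(s)$ on boxes of size at most $s$.

For each integer $j$ with $2^j<\sup\omega$, let $s_j$ be the least solution of $\omega(s_j)=2^j$, and take $K_j=6500\sqrt n\,2^j$. If $\omega$ is bounded, let $J$ be the least integer with $2^J\ge\sup\omega$, and put $s_J=\infty$. A limit point of optimal slopes for $Q(0,s)$, as $s\to\infty$, gives one global pair of affine bounds with error at most $2^J$. We use this pair as $V_J$.

For $s_{j-1}<|X|\le s_j$, the joined verifier has error at most
$$6500\sqrt n\,2^{j+2}\le52000\sqrt n\,\omega(|X|).$$
Since $\omega\le2\Gamma_W$, this proves (i).

Regarding (ii), we have $\omega(s)\le2\beta s^\alpha$. Applying (1) on $Q(c,s)$ gives
$$\|b_s(c)-b_{2s}(c)\|_1\le10\beta s^{\alpha-1}.$$
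Let $R'=2^ks$ lie in $[R,2R)$, where $R=100\sqrt n\,s$. For $\|c-c'\|_\infty\le R$, sum this estimate from scale $s$ to scale $R'$ at both centers, and use (10) at scale $R'$:
$$\|b_s(c)-b_s(c')\|_1\le\Big(\frac{20}{2^{\alpha-1}-1}+8\Big)\beta (R')^{\alpha-1}\le\frac{C\beta}{\alpha-1}(\sqrt n\,s)^{\alpha-1}.$$
With $s_j=2^j$, Proposition 3 allows $K_j=\frac{C}{\alpha-1}n^{(\alpha-1)/2}\beta s_j^\alpha$. These errors form a geometric sequence, so joining the scales proves (ii).

Regarding (iii), take $s=n^{-1/2}$. Theorem 2 gives $\Gamma_V(s)\ge\sqrt n/48$ for every monotone $V$, while the tangent verifier has uniform gap $\frac14$. Next, let $W$ use the tangent bounds on boxes of size at most $1$ and the constant bounds on larger boxes. Then $\Gamma_W(t)\le2nt^\alpha$ for all $t>0$, and
$$\frac{\sqrt n}{48}=\frac{n^{(\alpha-1)/2}}{96}\cdot2ns^\alpha.\qquad∎$$

**Remark 2.**

(i) *(Scope of the upper bounds):* Theorem 3 compares the worst boxes of each size. It does not give a ratio on each individual box. Its construction uses nearly optimal slopes and exact maxima, and we make no claim about running time.

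(ii) *(Scope of the lower bounds):* They do not cover verifiers that know the plant, remember earlier boxes, or return several pairs of bounds.

## VI. Interval Reachability of Closed-loop Systems

For a set point $x^*\in\mathbb R^n$, let $T=T_{x^*}$ be the tangent plane of $N_n$. Consider the linear plant
$$\dot x=-(x-x^*)+z\mathbf 1,\qquad\dot z=-z+\tfrac{320}{n}\big(u-T(x)\big),\tag{11}$$
with scalar $z$ and feedback $u=N_n(x)$. The point $(x^*,0)$ is an equilibrium. With $X=[\underline x,\overline x]$, the embedding system (2) is
$$\begin{aligned}\dot{\overline x}&=-(\overline x-x^*)+\overline z\mathbf 1,&\dot{\overline z}&=-\overline z+\tfrac{320}n\max_X(\overline N_X-T),\\ \dot{\underline x}&=-(\underline x-x^*)+\underline z\mathbf 1,&\dot{\underline z}&=-\underline z+\tfrac{320}n\min_X(\underline N_X-T).\end{aligned}\tag{12}$$
We say that a verifier *certifies radius* $\rho$ if, for every $x^*$, a solution of (12) starting from the cube of radius $\rho$ around $(x^*,0)$ converges to that point.

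**Theorem 4** (Certified radius of attraction). Let $n\ge100$.

(i) The tangent verifier certifies radius $1/240$.

(ii) No monotone verifier certifies a radius larger than $2/\sqrt n$.

(iii) Some monotone verifier certifies radius $1/(C\sqrt n)$.

*Proof.* Regarding (i) and (iii), consider a verifier that is continuous on boxes of positive size and has error at most $Mn|X|^2$. Let $a$ be the largest $\ell_\infty$-distance from $x^*$ to a point of $X$, and let $a'=\max(|\underline z|,|\overline z|)$. We have $|X|\le a$, and $|N_n-T|\le na^2/8$ on $X$. Thus, almost everywhere,
$$\dot a\le-a+a',\qquad\dot a'\le-a'+320\,(M+\tfrac18)\,a^2.$$

Take $\rho=1/(640(M+\frac18))$. While $a\le\frac32\rho$, the last term is at most $\frac34a$, so $\max(a,a')$ cannot increase. It therefore stays at most $\rho$. Both $a$ and $a'$ then decay exponentially, because the comparison matrix $\left[\begin{smallmatrix}-1&1\\3/4&-1\end{smallmatrix}\right]$ is Metzler and Hurwitz. Each side length of the box is at least $2\rho e^{-t}$, so a solution exists for all time by Peano's theorem.

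The tangent verifier has $M=\frac14$, which gives (i). Theorem 3(i) supplies a monotone verifier with $M=C\sqrt n$, which gives (iii).

Regarding (ii), put $s=n^{-1/2}\le\frac1{10}$. By (8), some cube $X_0=Q(c,s)$ has gap at least $3\sqrt n/80$. One of its two bounds therefore differs from $N_n$ at $c$ by at least $3\sqrt n/160$.

Suppose this is the upper bound. Choose $x^*=c-s\mathbf 1$, so that $X_0=[x^*,x^*+2s\mathbf 1]$. Since $|N_n(c)-T(c)|\le\frac18\le\sqrt n/80$,
$$\overline N_{X_0}(c)-T(c)\ge\sqrt n/160.$$
Consider a solution of (12) during a time interval on which it contains $X_0\times[0,2s]$. By monotonicity of the verifier, the forcing term of $\overline z$ is at least $2s$. The forcing term of $\underline z$ is nonpositive, because $\underline N_X(x^*)\le N_n(x^*)=T(x^*)$. Hence each of the quantities
$$\overline z-2s,\qquad-\underline z,\qquad\overline x_i-x_i^*-2s,\qquad x_i^*-\underline x_i$$
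satisfies $\dot h\ge-h$. If $\rho>2s$, they all start positive, so none reaches zero in finite time. Every solution therefore contains $X_0\times[0,2s]$ for as long as it exists, and cannot converge to a point.

If the lower bound is the inaccurate one, the symmetric argument applies with $x^*=c+s\mathbf 1$ and the box $X_0\times[-2s,0]$. ∎

*Discussion.* The plant in (11) is linear, so the loss is caused entirely by the verifier. The unfavorable set point depends on the verifier, which has to serve all set points without knowing the plant. We have not optimized constants, and the separation in Theorem 4 appears only for very large $n$. The ratio in Theorem 2(i) is already $10$ at $n=200$, the largest state dimension tested in [1].

## VII. Conclusions

For verifiers that return one pair of affine bounds from the network and the box alone, monotonicity costs a worst-case factor $\Theta(\sqrt n)$ in the uniform gap. For a global convergence rate $\alpha\in(1,2]$, the factor is of order $n^{(\alpha-1)/2}$. For $C^2$ functions and small boxes, the interval Hessian gives the optimal mean gap. In that limit, improving the cornered bounds of [1] with exact Jacobian ranges by more than a factor of two requires giving up monotonicity. We leave open whether the factor $O(\sqrt n)$ can be achieved on every individual box.
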